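\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Err}{\mathrm{Err}}

\title{Nearly Root-$n$ Calibration of $K$-NN Anomaly Detectors\\ without Held-Out Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The false alarm rate of a nearest neighbor anomaly detector is usually read from leave-one-out scores of the training data. The mean squared error of this estimate can be of order $\sqrt K/n$. We show that a different estimate has no such dependence on $K$. Our result covers every score that sums integer weights of size at most $M$ over the $K$ nearest neighbors, such as the $K$th or the average $K$-NN distance in finite precision. From $n$ i.i.d.\ training points alone, we estimate the false alarm rate of the detector that uses all $n$ of them, at all thresholds at once, with mean squared error $O(\log^2(nM)\log^9 n/n)$. The constant does not depend on $K$, the dimension, the dissimilarity or the distribution. In the worst case no estimate does better than order $1/n$. The same method estimates the error probability of the binary $K$-NN classifier, for every odd $K$ and every distribution, with mean squared error $O(\log^{11}n/n)$.
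\end{abstract}

\section{Introduction}

An anomaly detector trained on nominal data has two tasks. It must order test points by how unusual they are, and it must convert this order into decisions at a prescribed false alarm level. Nearest neighbor graphs are a standard tool for the first task \citep{hero,zhao,sricharan,qian12}.

For the second task, \citet{zhao} and \citet{qian12} compare the $K$-NN score of a test point with the leave-one-out scores of the training points. \citet{qian15} train a compact ranker on the resulting ranks, with $K$ as large as $\sqrt n$. One of their aims is to control false alarms at all levels, in high dimension, using the training sample itself. Their finite-sample bound concerns the ranker and involves its covering numbers. The concentration bound for the $K$-NN score in \citet{root} degrades with $K$ and exponentially with the dimension. This leaves a basic question: how accurately can the training sample reveal the false alarm rate of the $K$-NN detector built from it?

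The same question has long been studied for classification. Following \citet{rogers}, \citet{dw79a} showed that the leave-one-out estimate of the error of the $K$-NN classifier has mean squared error $O(\sqrt K/n)$. For a class of kernel rules the corresponding bound is $O(n^{-1/2})$ \citep{dw79b}; see \citet[Ch.~24]{dgl}. \citet{celisse} treat leave-$p$-out estimates, with bounds that grow with $K$. \citet{bax} construct a different estimate, with dimension-free deviations of order $\sqrt{(K+\log n)/n}$. For $K=1$ and a fixed threshold, \citet{maurer} gives mean squared error $O(1/n)$ for the false alarm rate in any metric space. Guarantees for leave-one-out prediction sets that hold given the training data can be derived from stability \citep{steinberger,liang}, and they fail for general algorithms \citep{bian}. Holding out half of the sample gives mean squared error $O(1/n)$, but for a different detector. We know of no earlier distribution-free estimate for the full-sample rule that comes near this rate uniformly in $K$.

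We give such an estimate for scores that sum bounded integer weights over the $K$ nearest neighbors. Up to logarithmic factors in $n$ and in the size of the weights, the training sample is as informative as $n$ fresh test points. Leave-one-out does not have this property: at $K=\sqrt n$ its root mean squared error can be of order $n^{-3/8}$. Our method splits the characteristic function of the score into oscillating pieces. In each piece we leave a point out, and then restore the effect that this point has on other points with a similar neighborhood.

Sections 2 and 3 set up the problem and the scores. Section 4 describes the algorithm, and Section 5 states the upper and lower bounds. Proofs are in the appendix.

\section{Problem Setting \& Motivation}

The training points $\x=\{x_1,\dots,x_n\}$ are i.i.d.\ from an unknown law $P$ on a measurable space $\mathcal X$. They determine a score $G$, and a test point $\eta$ raises an alarm when $G(\eta)\ge t$. The false alarm rate of the trained detector is
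\[
F(t)=P\{\eta: G(\eta)\ge t\}.
\]
It is a random function, because $G$ depends on $\x$. If $F$ were known, $F(G(\eta))$ would be a valid $p$-value given the training data. We want to estimate $F$, uniformly in $t$, from $\x$ alone and without changing $G$.

\section{Score Functions Based on $K$-NN Graphs}

Let $\rho:\mathcal X^2\to\mathbb R$ be any measurable dissimilarity. It need not be symmetric or satisfy the triangle inequality. To break ties, every point carries an independent uniform mark, which we regard as one of its coordinates. We write $y\prec_x y'$ if $y$ is closer to $x$ than $y'$, comparing first $\rho(x,\cdot)$ and then the marks. Ties now have probability zero, and we ignore them.

Let $x_{(1)}\prec_x\dots\prec_x x_{(n)}$ be the training points as seen from $x$. For $1\le K\le n$ and measurable weights $w,w^*:\mathcal X^2\to\{-M,\dots,M\}$, with $M\ge1$, define
\begin{equation}\label{score}
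G(x)=\sum_{k=1}^{K-1}w(x,x_{(k)})+w^*(x,x_{(K)}).
\end{equation}
With distances recorded as integers of size at most $M$, this includes the following scores.
\begin{itemize}
\item The choice $w=w^*=\rho$ gives $K$ times the average $K$-NN distance \citep{qian12,qian15}.
\item The choice $w=0$, $w^*=\rho$ gives the $K$th neighbor distance \citep{zhao}.
\item The choice $K=n$, $w=w^*$ gives kernel sums and neighborhood counts.
\end{itemize}
For $K<n$, let $G_{-j}$ be the score built without $x_j$. The leave-one-out estimate of $F$ is
\[
F_{\rm loo}(t)=\frac1n\sum_{j=1}^n\one\{G_{-j}(x_j)\ge t\}.
\]

\section{Calibration Algorithm}

We first estimate the characteristic function $\chi(\varphi)=\int e^{\ii\varphi G(x)}\,dP(x)$. Put
\[
L=\log n,\quad m=\lfloor n/3\rfloor,\quad K'=\min(K,n-K),\quad W=c_0\sqrt{(K'+L)L},\quad R=c_1\sqrt L,
\]
where $c_0,c_1$ are large universal constants. Split $\x$ by index into parts $A$ and $B$ of size $m$ and a remainder $D$. The split is internal to the estimate, and $G$ still uses all $n$ points. Fix $\varphi$.

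\paragraph{Windows and segments.}
Fix $x\in\mathcal X$ and list $A$ as $y_1\prec_x\dots\prec_x y_m$. These points cut $\mathcal X$ into cells $J_k=\{y:y_{k-1}\prec_x y\preceq_x y_k\}$ for $1\le k\le m+1$, where a missing endpoint imposes no constraint. The \emph{window} of $x$ is the union of the cells with $|k-Km/n|\le W$.

For each $\theta\in\{2\pi j/n:0\le j<n\}$, let
\[
\zeta(y)=e^{\ii(\theta+\varphi w(x,y))}.
\]
Give $J_k$ the energy $|\zeta(y_k)-1|^2$, and give $J_{m+1}$ energy zero. Scan the cells of the window outward, closing a \emph{segment} each time its total energy reaches $L$. Every segment then has energy at most $L+4$, and all but the last have energy at least $L$.

\paragraph{Packets.}
A \emph{packet} at $x$ is a triple $u=(x,\theta,I)$, where $I$ is a segment for $\theta$. The set $\Omega(x)$ of packets at $x$ has at most $n^2$ elements. The \emph{carrier} of $u$ is the function $z_u$ that equals $\zeta$ on the points preceding $I$ and equals $1$ elsewhere. For a set $T$ of at most $m$ points, put $S=A\cup D\cup T$ and
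\[
\tau(y;S)=e^{\ii(\varphi w^*(x,y)-\theta(K-1))}\prod_{y'\in S,\ y'\prec_x y}\zeta(y'),
\qquad h_u(T)=\frac1n\sum_{y\in S\cap I}\tau(y;S).
\]
If $y$ has rank $r$ in $S$, then $\tau(y;S)$ depends on $\theta$ only through the factor $e^{\ii\theta(r-K)}$. Averaging over $\theta$ selects $r=K$, so
\begin{equation}\label{identity}
\sum_{u\in\Omega(x)}h_u(B)=e^{\ii\varphi G(x)}\,\one\{x_{(K)}\text{ is in the window of }x\}.
\end{equation}

\paragraph{Self-weights.}
We compare any two packets through their carriers on $A$:
\[
\hat\psi(u,v)=\frac1m\sum_{y\in A}z_u(y)\overline{z_v(y)},\qquad
\hat d(u,v)^2=m\bigl(1-|\hat\psi(u,v)|^2\bigr).
\]
The packets at the points of $D$ are called \emph{prototypes}. The \emph{self-weight} of a packet $u$ at $x$ is the following average over prototypes $c$:
\begin{equation}\label{self}
a(u)=\sum_c\pi_c(u)\,\hat\psi(u,c)\,z_c(x),\qquad
\pi_c(u)=\frac{e^{-\hat d(u,c)/R}}{\sum_{c'}e^{-\hat d(u,c')/R}}.
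\end{equation}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Calibration with imputed self-weights}
\smallskip\hrule\smallskip

\noindent\textbf{1. Input:} Nominal data $\x$, a score of the form (\ref{score}), a level $\alpha$ and a test point $\eta$.

\noindent\textbf{2. Training Stage:}

\noindent(a) Put $N=2nM+1$. For each $\varphi_k=2\pi k/N$ with $|k|\le nM$, compute
\[
\hat\chi(\varphi_k)=\frac1m\sum_{x\in B}\ \sum_{u\in\Omega(x)}a(u)\,h_u(B\setminus\{x\}).
\]
\noindent(b) For integers $|t|\le nM$, let $\hat F(t)$ be the point of $[0,1]$ nearest to
\begin{equation}\label{invert}
\sum_{|k|\le nM}b_k(t)\,\hat\chi(\varphi_k),\qquad b_k(t)=\frac1N\sum_{s=t}^{nM}e^{-\ii\varphi_ks}.
\end{equation}

\noindent\textbf{3. Testing Stage:} Raise an alarm if $\hat F(G(\eta))\le\alpha$.
\smallskip\hrule\medskip

\noindent\textbf{Remark 1:} Setting $a\equiv1$ gives leave-one-out on $B$, restricted to the windows. Formula (\ref{self}) instead multiplies by the factor that $x$ contributes to the prototypes resembling $u$.

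\noindent\textbf{Remark 2:} Only the weights must be discrete, not $\rho$. Real weights in $[-1,1]$ can be rounded to multiples of $\delta$. This gives $M=\lceil1/\delta\rceil$ and moves $G/K$ by at most $\delta/2$. For the $K$th neighbor distance and any fixed grid of $M$ thresholds, no rounding is needed: let $w^*(x,y)$ count the grid values below $\rho(x,y)$.

\subsection{False alarm control}

A toy example shows why a self-weight is needed. Let $P$ be uniform on $n/K$ atoms, and accept a point when its atom holds at least $K$ training points. An atom with exactly $K$ points is accepted at test time, yet leave-one-out rejects all $K$ of its points. The number of such atoms fluctuates, and each of them moves the estimate by $K/n$.

Counting every point as its own neighbor removes this fluctuation but creates a bias. The two effects occur at different frequencies $\theta$ of the neighbor count. At high frequencies only prototypes in the same atom resemble $u$, so (\ref{self}) puts the point back. At low frequencies prototypes in all atoms resemble $u$, so the point is essentially left out. The analysis shows that (\ref{self}) also works when there are no clusters of this kind.

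\subsection{Time Complexity}

Each $\hat\chi(\varphi_k)$ takes time polynomial in $n$, and it is not necessary to compute all $N$ of them. Project $\hat\chi$ onto the unit disc, which cannot increase its error. Then evaluate (\ref{invert}) by importance sampling, drawing $n\lceil\log N\rceil$ indices $k$ with probability proportional to $\min(1,1/|k|)$. Each reweighted term is $O(\log N)$. By Hoeffding's inequality and a union bound over $t$, this adds $O(\log^2N/n)$ to the bound in Theorem~\ref{main}. Any value $\hat F(t)$ is then available in time polynomial in $n$ and $\log M$. The cost of computing $G(\eta)$ is unchanged.

\section{Analysis}

\subsection{Finite-Sample Guarantee}

\begin{thm}\label{main}
There are universal constants $c_0,c_1,C,n_0$ with the following property. For every $n\ge n_0$, every $1\le K\le n$, every law $P$, every dissimilarity $\rho$ and every score (\ref{score}) with integer weights bounded by $M$,
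\[
\E\max_{|t|\le nM}\bigl|\hat F(t)-F(t)\bigr|^2\le C\,\frac{\log^2(nM)\,\log^9n}{n}.
\]
\end{thm}

Write $\Delta$ for the maximum in Theorem~\ref{main}. Since $P\{\eta:F(G(\eta))\le\alpha\}\le\alpha$, we obtain false alarm control given the training data.

\begin{cor}
In the setting of Theorem~\ref{main}, and simultaneously for all $\alpha$, the false alarm rate of Algorithm 1 given $\x$ is at most $\alpha+\Delta$. The algorithm raises an alarm at every $\eta$ whose exact $p$-value $F(G(\eta))$ is at most $\alpha-\Delta$.
\end{cor}

Now let the points carry binary labels, let $\rho$ depend only on the features, and let $w=w^*$ indicate that two labels differ. For odd $K$, the $K$-NN classifier errs at $\eta$ exactly when $G(\eta)\ge(K+1)/2$. Here $M=1$, so no assumption on precision remains.

\begin{cor}
For $n\ge n_0$, every odd $K\le n$, every dissimilarity and every distribution, $\hat F((K+1)/2)$ estimates the error probability of the trained binary $K$-NN classifier (with ties in distance broken by the marks) with mean squared error $O(\log^{11}n/n)$.
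\end{cor}

\subsection{Lower Bounds}

\begin{thm}\label{lower}
Let $\mathcal X=\mathbb Z$ with the usual distance, and let $G$ be the $K$th neighbor distance or the sum of the $K$ nearest neighbor distances.

\noindent(a) If $K\ge120$, $n=qK$ with an integer $q\ge2$, and $P$ is uniform on $\{1,\dots,q\}$, then
\[
\E\bigl(F_{\rm loo}(1)-F(1)\bigr)^2\ge\frac{\sqrt K}{22\,n}.
\]
\noindent(b) There is a universal $c>0$ such that, for large $n$ and $K\le n/2$, every estimate of $F(1)$ from $\x$ has mean squared error at least $c/n$ for some $P$ on $\{0,\dots,n^2\}$.
\end{thm}

\subsubsection*{Remarks}

\noindent(1) Both examples have $M\le n^2$. Theorem~\ref{main} is therefore minimax optimal up to logarithmic factors for $K\le n/2$ and $M$ polynomial in $n$, $M\ge n^2$. Leave-one-out misses the optimal rate by a power of $n$ when $K$ is a power of $n$.

\noindent(2) We have not optimized the logarithms. The gain over leave-one-out is asymptotic, and it begins only when $K$ exceeds a power of $\log n$.

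\section{Conclusions}

For scores that sum bounded integer weights over the $K$ nearest neighbors, the training sample determines the whole false alarm curve at nearly the parametric rate, for every $K$ and in every space. Thus the loss with growing $K$ in the classical bounds can be avoided by changing the estimate. Our bound is in mean square, and the algorithm is polynomial but expensive; we report no experiments. We have not obtained exponential tails, removed the factor $\log M$, or treated the learned ranker of \citet{qian15}.

\section*{Appendix: Proofs of Theorems}

Throughout, $n$ is large and $\lesssim$ hides a universal constant. A probability is \emph{negligible} if it is $O(n^{-20})$. For functions $z,z'$ of modulus one, set
\[
\psi(z,z')=\int z\overline{z'}\,dP,\qquad
d(z,z')^2=m\bigl(1-|\psi(z,z')|^2\bigr)=m\min_{\lambda\in\mathbb C}\int|z-\lambda z'|^2\,dP.
\]
This is a pseudometric, because $d$ is $\sqrt{m/2}$ times the $L^2(P\otimes P)$ distance between $z\otimes\overline z$ and $z'\otimes\overline{z'}$. The same statements hold for $\hat d$, with the empirical law of $A$ in place of $P$. We write $\psi(u,v)$ and $d(u,v)$ for the values at the carriers of two packets.

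\section*{Proof of Theorem 1}

We will show that, for every fixed real $\varphi$,
\begin{equation}\label{goal}
\E|\hat\chi(\varphi)-\chi(\varphi)|^2\lesssim L^9/n.
\end{equation}
This implies the theorem. Indeed, $|G|\le nM$, so (\ref{invert}) with $\chi$ in place of $\hat\chi$ equals $F(t)$. Summing the geometric series gives $|b_k(t)|\le\min(1,1/|k|)$. Hence
\[
\Delta\le\sum_{|k|\le nM}\min(1,1/|k|)\,|\hat\chi(\varphi_k)-\chi(\varphi_k)|,
\]
and Minkowski's inequality completes the deduction.

To prove (\ref{goal}), we group the packets into clusters. Within a cluster, all packets share a factor of modulus one, and removing it leaves a stable function to which the classical leave-one-out bound applies. Packets that are far apart are almost orthogonal.

\subsection*{Good points}

Let $C_0$ be a large constant that does not depend on $c_1$. Call a pair $(x,x')$ \emph{good} if, for all $u\in\Omega(x)$ and $v\in\Omega(x')$, the quantities at $(u,v)$ satisfy
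\begin{equation}\label{goodpair}
m|\hat\psi-\psi|^2\le C_0L,\qquad d^2\le2\hat d^2+C_0L,\qquad \hat d^2\le2d^2+C_0L.
\end{equation}
Let $\mathcal N(u)$ be the set of points having a packet within $\hat d$-distance $R$ of $u$. Call $u$ \emph{isolated} if no prototype is within $\hat d$-distance $R$ of it. Call a point $x$ \emph{good} if the following hold.
\begin{enumerate}
\item[(G1)] The pair $(x,x)$ and all pairs $(x,y)$ with $y\in D$ are good.
\item[(G2)] The window of $x$ has $P$-mass at most $C_0W/m$ and contains at most $C_0W$ points of $A\cup D$.
\item[(G3)] Every packet at $x$ satisfies $m\int_I|\zeta-1|^2\,dP\le C_0L$.
\item[(G4)] Every isolated packet $u$ at $x$ satisfies $P(\mathcal N(u))\le30L/m$.
\end{enumerate}
These conditions depend on $A$ and $D$, but not on $B$.

\begin{lem}\label{good}
Fix $x$ and $x'$. Except with negligible probability, the pair $(x,x')$ is good, the point $x$ is good, and $x_{(K)}$ is in the window of $x$.
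\end{lem}

\begin{proof}
First take fixed functions $z,z'$ of modulus one. The function $g=|z\overline{z'}-\psi|^2$ has values in $[0,4]$ and mean $d^2/m$. Moreover,
\[
\hat d^2=\sum_{y\in A}g(y)-m|\hat\psi-\psi|^2.
\]
Hoeffding's inequality for $\hat\psi$ and Bernstein's inequality for $\sum_Ag$ give (\ref{goodpair}), with failure probability $O(n^{-30})$.

A carrier at $x$ is determined by $\theta$ and at most one point of $A$. For a pair of carriers, condition on the at most two points that define them. These points change the sums over $A$ by $O(1)$, and the others remain i.i.d. A union bound over the at most $n^4$ choices of frequencies and indices shows that $(x,x')$ is good with failure probability $O(n^{-26})$. This also covers $x'=x$. Since $D$ is independent of $A$, (G1) follows.

The same conditioning, now on the two endpoints of $I$, gives (G3), because $I$ has energy at most $L+4$. The masses of the cells are uniform spacings, and the window consists of at most $2W+1$ cells. Since $W\ge L$, Chernoff bounds give (G2).

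Given $A$, the set $\mathcal N(u)$ is fixed. If its mass exceeds $30L/m$, then $D$ misses it with probability at most $n^{-30}$. A union bound over $\Omega(x)$ gives (G4).

Finally, $x_{(K)}$ lies in the cell $J_{H+1}$, where $H$ counts the points of $A$ among the $K-1$ nearest neighbors of $x$. This count is hypergeometric with mean $(K-1)m/n$. Apply Bernstein's inequality for sampling without replacement, either to $H$ or to the count among the remaining $n-K+1$ points. It gives $|H+1-Km/n|\le W$ except with negligible probability, provided $c_0$ is large.
\end{proof}

\subsection*{Properties of packets}

Condition on $A$ and $D$. Let $B'$ be an i.i.d.\ sample of size $m-2$, and let $X,Y,Y'$ be further independent draws from $P$. We write $T+y$ for $T\cup\{y\}$, and we put $R'=(1+60L)R$.

\begin{lem}\label{packets}
If $c_1$ is large enough, there are a number $\kappa$ and numbers $\beta_u\ge0$, defined for the packets at good points, with the following properties.
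\begin{enumerate}
\item[(i)] $\E|h_u(B'\cup T)|^2\le\beta_u^2$ for every fixed $T$ with $|T|\le2$.
\item[(ii)] $\E|h_u(T+Y)-z_u(Y)h_u(T)|^2\lesssim L\beta_u^2/m$ if $T$ is an i.i.d.\ sample of size $m-2$ or $m-1$.
\item[(iii)] Suppose that $u$ and $v$ are packets at good points that form a good pair, and that $\hat d(u,v)>R$. Then $\bigl|\E\,h_u(B'\cup T)\overline{h_v(B'\cup T')}\bigr|\le n^{-20}$ for all fixed $T,T'$ of size at most two.
\item[(iv)] At most $\kappa$ packets of any $\Omega(x)$ lie within $\hat d$-distance $R'$ of a given packet. For good $x$, we have $\kappa\sum_{u\in\Omega(x)}\beta_u^2\lesssim L^6$.
\end{enumerate}
\end{lem}

\begin{proof}
For $S=A\cup D\cup T$, let $V_u(T)$ be the largest modulus of a sum of $\tau(y;S)$ over consecutive points of $S\cap I$. Define
\[
\beta_u^2=32\,n^{-2}\bigl(\E V_u(B')^2+1+mP(I)\bigr).
\]

(i) Inserting a point $y$ leaves the earlier terms unchanged, multiplies all later terms by $\zeta(y)$, and adds at most one term. Hence $V_u(T+y)\le2V_u(T)+1$. Two insertions give $n|h_u(B'\cup T)|\le4V_u(B')+3$, which proves (i).

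(ii) If $y\notin I$, then $h_u(T+y)=z_u(y)h_u(T)$ exactly. If $y\in I$, then $z_u(y)=1$, and the description of an insertion gives
\[
n|h_u(T+y)-h_u(T)|\le|\zeta(y)-1|\,V_u(T)+1.
\]
Square this, integrate over $y\in I$, and use (G3).

(iii) The product is $n^{-2}$ times a sum of at most $n^2$ terms. Each term is indexed by two points, one in the segment of $u$ and one in the segment of $v$. Condition on these points. The remaining points of $B'$, at least $m-4$ of them, contribute independent factors with mean $\psi(\tilde z,\tilde z')$. Here $\tilde z$ is the carrier of $u$ with its cutoff moved to the chosen point of its segment, and $\tilde z'$ is defined likewise for $v$. All other factors have modulus at most one.

By (G3), both $d(\tilde z,z_u)$ and $d(\tilde z',z_v)$ are at most $\sqrt{C_0L}$. By (\ref{goodpair}), $d(u,v)^2\ge(R^2-C_0L)/2$. So $d(\tilde z,\tilde z')\ge R/2$ if $c_1$ is large. The expectation of each term therefore has modulus at most
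\[
\bigl(1-R^2/(4m)\bigr)^{(m-4)/2}\le e^{-R^2/16}\le n^{-20}.
\]

(iv) We first bound $\sum\beta_u^2$, using the dyadic argument of Rademacher and Menshov. Number the points of $A\cup D\cup B'$ in the window consecutively as $1,\dots,\nu$. For a run $Q$ of consecutive numbers, let $s_Q(\theta)$ be the sum of $\tau$ over $Q$. The ranks in $Q$ are distinct modulo $n$, so Parseval's identity gives $\sum_\theta|s_Q(\theta)|^2=n|Q|$.

Every run is a disjoint union of $O(L)$ dyadic runs. For a fixed $\theta$, runs in different segments use different dyadic runs. By Cauchy--Schwarz,
\[
\sum_{u\in\Omega(x)}V_u(B')^2\lesssim L\sum_\theta\sum_{Q\text{ dyadic}}|s_Q(\theta)|^2\lesssim L^2n\nu.
\]
By (G2), $\E\nu\lesssim W$ and $\sum_umP(I)\lesssim nW$. Also $|\Omega(x)|\le n(2W+1)$. Thus
\begin{equation}\label{energy}
\sum_{u\in\Omega(x)}\beta_u^2\lesssim L^2W/n.
\end{equation}

Next consider a family of packets at $x$ with pairwise $\hat d$-distances at most $2R'$. Suppose two of them, $u$ and $v$, have the same $\theta$. Their carriers agree outside the window, and hence on at least $m/4$ points of $A$. Let $\lambda$ minimize $\sum_A|z_u-\lambda z_v|^2$, whose minimum is $\hat d(u,v)^2$. Then $\sqrt m\,|1-\lambda|\le2\hat d(u,v)$, and so
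\[
\sum_{y\in A}|z_u(y)-z_v(y)|^2\le9\,\hat d(u,v)^2\le36R'^2.
\]
The left side is the total energy from the start of the earlier segment to the start of the later one. So the family has at most $1+36R'^2/L$ packets for each $\theta$.

Suppose now that $u$ and $v$ have frequencies $\theta$ and $\theta'$. Then $z_u\overline{z_v}$ equals $e^{\ii(\theta-\theta')}$ before the window and $1$ after it. If $K'$ exceeds a large multiple of $L$, each of these two regions contains at least $K'/8$ points of $A$. In that case
\[
\hat d(u,v)^2\ge\frac{K'}{16}\,|e^{\ii\theta}-e^{\ii\theta'}|^2,
\]
so the family contains $\lesssim nR'/\sqrt{K'+L}$ different frequencies. If instead $K'\lesssim L$, the same bound holds because there are only $n$ frequencies. We may therefore take
\[
\kappa\lesssim\frac{nR'^3}{L\sqrt{K'+L}}.
\]
Together with (\ref{energy}) and $R'\lesssim L^{3/2}$, this gives $\kappa\sum_u\beta_u^2\lesssim R'^3L^{3/2}\lesssim L^6$.
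\end{proof}

The next lemma is a version of the classical bound of \citet{rogers} and \citet{dw79a}. We include its proof.

\begin{lem}\label{loo}
Let $f(x;T)$ be bounded, complex valued and symmetric in the points of $T$. Suppose that $\E|f(X;T+Y)-f(X;T)|^2\le\delta$ for i.i.d.\ samples $T$ of sizes $m-2$ and $m-1$. Then
\[
\E\Bigl|\frac1m\sum_{x\in B}f(x;B\setminus\{x\})-\int f(x;B)\,dP(x)\Bigr|^2\le\frac2m\,\E|f(X;B'+Y)|^2+4\delta.
\]
\end{lem}

\begin{proof}
Write $B=\{X_1,\dots,X_m\}$, let $B_j$ omit $X_j$, and set $\xi_j=f(X_j;B_j)-\int f(x;B_j)\,dP(x)$. Define $\xi_1'$ and $\xi_2'$ in the same way, but with both $X_1$ and $X_2$ removed from the sample.

The variables $\xi_2$ and $\xi_2'$ are centered in $X_2$, and $\xi_1'$ does not depend on $X_2$. The same holds with the indices exchanged. Therefore
\[
|\E\,\xi_1\overline{\xi_2}|=\bigl|\E(\xi_1-\xi_1')\overline{(\xi_2-\xi_2')}\bigr|\le\delta,
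\]
and $\E|m^{-1}\sum_j\xi_j|^2\le m^{-1}\E|f(X;B'+Y)|^2+\delta$. By Jensen's inequality, the remaining term $m^{-1}\sum_j\int(f(x;B_j)-f(x;B))\,dP(x)$ has mean square at most $\delta$.
\end{proof}

\subsection*{Proof of (\ref{goal})}

Write $\int\cdot\,du$ for $\int\sum_{u\in\Omega(x)}\cdot\,dP(x)$. For a measurable set $U$ of packets, put
\[
\Err(U)=\frac1m\sum_{x\in B}\ \sum_{u\in\Omega(x)\cap U}a(u)h_u(B\setminus\{x\})-\int_Uh_u(B)\,du.
\]
Let $\mathcal U$ be the set of packets at good points. We always have $|a|\le1$, $|h_u|\le1$ and $|\Omega(x)|\le n^2$. By (\ref{identity}), Lemma~\ref{good} and Fubini's theorem, $\hat\chi-\chi$ differs from $\Err(\mathcal U)$ by a term with mean square $O(n^{-16})$.

\paragraph{Step 1: a random partition.}
We use the random shift construction of \citet{mpx}, with Gumbel shifts. Give each prototype $c$ an independent standard Gumbel variable $\gamma_c$. Put
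\[
\sigma_c(u)=\gamma_c-\hat d(u,c)/R,
\]
and let $c(u)$ maximize $\sigma_c(u)$. Then $c(u)=c$ with probability $\pi_c(u)$. So (\ref{self}) is the mean over $\gamma$ of
\begin{equation}\label{hard}
\hat\psi(u,c(u))\,z_{c(u)}(x).
\end{equation}
By Jensen's inequality, it suffices to bound $\E|\Err(\mathcal U)|^2$ with (\ref{hard}) as the self-weight. We use this self-weight from now on.

Let $\mathcal U_0$ consist of the isolated packets in $\mathcal U$. Divide the other packets of $\mathcal U$ into clusters $\mathcal U_c$ according to $c(u)$. There are at most $n^3$ prototypes, so $\max_c|\gamma_c|\le30L$ except with negligible probability. The exceptional event contributes $O(n^{-16})$, since $|\Err|\le2n^2$. Outside it,
\begin{equation}\label{radius}
\hat d(u,c)\le R'\qquad\text{for all }u\in\mathcal U_c.
\end{equation}
In Steps 2--4 we fix $A$, $D$ and such a $\gamma$, and $\E_B$ denotes expectation over $B$.

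\paragraph{Step 2: distant packets.}
For $U,U'\subset\mathcal U$, expanding the product gives
\begin{equation}\label{expand}
\E_B\,\Err(U)\overline{\Err(U')}=\int_U\int_{U'}\Gamma(u,v)\,dv\,du+\frac1m\int\sum_{\substack{u\in\Omega(x)\cap U\\ v\in\Omega(x)\cap U'}}\Gamma_0(u,v)\,dP(x).
\end{equation}
Here, for $u$ at $x$ and $v$ at $x'$,
\begin{align*}
\Gamma(u,v)={}&(1-\tfrac1m)\,a(u)\overline{a(v)}\,\E\,h_u(B'+x')\overline{h_v(B'+x)}
-a(u)\,\E\,h_u(B'+Y)\overline{h_v(B'+Y+x)}\\
&-\overline{a(v)}\,\E\,h_u(B'+Y+x')\overline{h_v(B'+Y)}
+\E\,h_u(B'+Y+Y')\overline{h_v(B'+Y+Y')},\\
\Gamma_0(u,v)={}&a(u)\overline{a(v)}\,\E\,h_u(B'+Y)\overline{h_v(B'+Y)}.
\end{align*}
By Lemma~\ref{packets}(i), $|\Gamma|\le4\beta_u\beta_v$ and $|\Gamma_0|\le\beta_u\beta_v$.

Call $(u,v)$ \emph{distant} if $\hat d(u,v)>R$. By Lemma~\ref{packets}(iii) and (G1), the total absolute contribution of all distant pairs to (\ref{expand}) is at most
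\[
\epsilon:=5n^{-16}+4n^4\,(P\otimes P)\{(x,x')\text{ is not good}\}.
\]
Lemma~\ref{good} gives $\E\epsilon=O(n^{-16})$.

\paragraph{Step 3: isolated packets.}
Take $U=U'=\mathcal U_0$ in (\ref{expand}). For pairs that are not distant, use $2\beta_u\beta_v\le\beta_u^2+\beta_v^2$. The partners of $u$ lie at points of $\mathcal N(u)$, with at most $\kappa$ at each point. By (G4) and Lemma~\ref{packets}(iv),
\begin{equation}\label{isolated}
\E_B|\Err(\mathcal U_0)|^2\le\epsilon+\int_{\mathcal U_0}\beta_u^2\Bigl(4\kappa P(\mathcal N(u))+\frac\kappa m\Bigr)du\lesssim\epsilon+\frac{L^7}{m}.
\end{equation}

\paragraph{Step 4: one cluster.}
Let $U\subset\mathcal U_c$. For $m-2\le|T|\le m$, define
\[
f(x;T)=\Bigl(\prod_{y\in T}\overline{z_c(y)}\Bigr)\sum_{u\in\Omega(x)\cap U}\hat\psi(u,c)^{m-|T|}\,h_u(T).
\]
The self-weight (\ref{hard}) is exactly what makes the following factorization hold:
\[
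\Err(U)=\Bigl(\prod_{y\in B}z_c(y)\Bigr)\Bigl[\frac1m\sum_{x\in B}f(x;B\setminus\{x\})-\int f(x;B)\,dP(x)\Bigr].
\]
The product in front has modulus one, so Lemma~\ref{loo} applies. To check the stability of $f$, note that
\[
|f(x;T+Y)-f(x;T)|\le\sum_{u\in\Omega(x)\cap U}\Bigl(|h_u(T+Y)-z_u(Y)h_u(T)|+|z_u(Y)-\hat\psi(u,c)z_c(Y)|\,|h_u(T)|\Bigr).
\]
By (G1), (\ref{goodpair}) and (\ref{radius}),
\[
\int|z_u-\hat\psi(u,c)z_c|^2\,dP=\frac{d(u,c)^2}{m}+|\hat\psi(u,c)-\psi(u,c)|^2\lesssim\frac{R'^2}{m}.
\]
By (\ref{radius}), each sum over $\Omega(x)\cap U$ has at most $\kappa$ terms. Cauchy--Schwarz and Lemma~\ref{packets}(i),(ii) now give
\[
\delta\lesssim\frac{\kappa R'^2}{m}\int_U\beta_u^2\,du,\qquad \E|f(X;B'+Y)|^2\le\kappa\int_U\beta_u^2\,du.
\]
Hence
\begin{equation}\label{cluster}
\E_B|\Err(U)|^2\lesssim\frac{\kappa R'^2}{m}\int_U\beta_u^2\,du.
\end{equation}

\paragraph{Step 5: summing over clusters.}
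For prototypes $c,c'$, possibly equal, let
\[
\mathcal U_{c,c'}=\{u\in\mathcal U_c:\sigma_{c'}(u)\ge\sigma_c(u)-2\}.
\]
Suppose that $u\in\mathcal U_c$ and $v\in\mathcal U_{c'}$ are not distant. The triangle inequality gives
\[
\sigma_{c'}(u)\ge\sigma_{c'}(v)-1\ge\sigma_c(v)-1\ge\sigma_c(u)-2.
\]
So $u\in\mathcal U_{c,c'}$, and by symmetry $v\in\mathcal U_{c',c}$. Thus replacing $\mathcal U_c\times\mathcal U_{c'}$ by $\mathcal U_{c,c'}\times\mathcal U_{c',c}$ in (\ref{expand}) discards only distant pairs. Each pair is discarded at most once as $c$ and $c'$ vary. It follows that
\begin{align*}
\E_B\Bigl|\sum_c\Err(\mathcal U_c)\Bigr|^2
&\le\epsilon+\sum_{c,c'}\bigl|\E_B\,\Err(\mathcal U_{c,c'})\overline{\Err(\mathcal U_{c',c})}\bigr|\\
&\le\epsilon+\sum_{c,c'}\E_B|\Err(\mathcal U_{c,c'})|^2
\ \lesssim\ \epsilon+\frac{\kappa R'^2}{m}\int_{\mathcal U}\beta_u^2\,H(u)\,du.
\end{align*}
The last step uses (\ref{cluster}), and $H(u)$ counts the prototypes $c'$ with $\sigma_{c'}(u)\ge\max_c\sigma_c(u)-2$.

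A prototype $c'$ is counted exactly when it would be the maximizer after adding $2$ to $\gamma_{c'}$. This has probability
\[
\frac{e^2\pi_{c'}(u)}{e^2\pi_{c'}(u)+1-\pi_{c'}(u)}\le e^2\pi_{c'}(u).
\]
So $\E_\gamma H(u)\le e^2$. Average over $\gamma$, apply Lemma~\ref{packets}(iv), add (\ref{isolated}), and average over $A$ and $D$. We obtain
\[
\E|\Err(\mathcal U)|^2\lesssim n^{-16}+\frac{R'^2L^6}{m}\lesssim\frac{L^9}{n}.
\]
This proves (\ref{goal}) and Theorem~\ref{main}. \qed

\section*{Proof of Theorem 2}

For both scores, $G(x)\ge1$ exactly when fewer than $K$ training points are located at $x$.

(a) Let $N_j$ count the training points at $j$. Comparing the two acceptance rates gives
\[
n\bigl(F(1)-F_{\rm loo}(1)\bigr)=\sum_{j=1}^q(N_j-K)_+-KZ,\qquad Z=\#\{j:N_j=K\}.
\]
Replacing one training point changes the sum by at most one. By the Efron--Stein inequality, its variance is at most $n/2$.

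Put $s(j)=j^je^{-j}/j!$, with $s(0)=1$. Conditioning independent Poisson variables on their total shows that
\[
p_q:=\Pr(N_1=K)=\frac{s(K)\,s((q-1)K)}{s(qK)}.
\]
The increment $\log s(j+1)-\log s(j)=j\log(1+1/j)-1$, read as $-1$ at $j=0$, is negative and increasing. Hence $p_q$ is nonincreasing in $q$, and
\[
\frac1{e\sqrt K}\le s(K)\le p_q\le p_2\le\frac12.
\]
Since $\Pr(N_2=K\mid N_1=K)=p_{q-1}\ge p_q$, the indicators in $Z$ have nonnegative covariances. So $\operatorname{Var}Z\ge q/(2e\sqrt K)$. The standard deviation of $n(F(1)-F_{\rm loo}(1))$ is therefore at least
\[
\sqrt{\frac{n\sqrt K}{2e}}-\sqrt{\frac n2}\ \ge\ \frac12\sqrt{\frac{n\sqrt K}{2e}},
\]
because $\sqrt K\ge4e$. The claim follows from $8e<22$.

(b) Let $P_p$ put mass $1-p$ at $0$ and spread mass $p$ uniformly over $\{1,\dots,n^2\}$. Take $p_0=1/4$ and $p_1=1/4+1/(8\sqrt n)$. Under either law, at least $n/2\ge K$ training points are at $0$, except with exponentially small probability. On this event $p-1/n\le F(1)\le p$, since at most $n$ of the other atoms are occupied.

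The Kullback--Leibler divergence between the two samples is at most
\[
\frac{n(p_1-p_0)^2}{p_1(1-p_1)}\le\frac1{12}.
\]
By Pinsker's inequality, their total variation distance is less than $1/4$. Thus every estimate is at distance at least $(p_1-p_0)/2$ from $p$, with probability at least $3/8$, under one of the two laws. For large $n$, its mean squared error for $F(1)$ under that law is at least $c/n$. \qed

\end{document}
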